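\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sol}{\mathcal S}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\Ls}{Limsup}

\title[A short convergence proof for the utopia point scheme]
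{A short convergence proof for the utopia point scheme in robust vector polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Han, Jiao, Lee and Yin combined utopia point scalarization with ``joint+marginal'' relaxations to treat nonconvex robust vector polynomial optimization problems. Their main result is that the computed points accumulate at properly robust Pareto solutions. We prove it under the same assumptions by comparing two integrals, and we let the two approximation orders grow independently. The original argument passes through an equality of two limit sets, their Theorem~4.5. We show that this equality is false as stated, and we prove a corrected version.
\end{abstract}

\maketitle

\section{Introduction}

In robust vector optimization, several objectives are minimized at once, and each objective and constraint is judged by its worst case over an uncertainty set. Even for polynomial data, the worst-case functions are usually not polynomials. Han, Jiao, Lee and Yin \cite{HJLY} replace them by the one-sided polynomial approximations of Lasserre \cite{Las10}, and then minimize a weighted distance to a utopia point. This paper gives a short proof that their scheme converges.

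\subsection{The problem and its solution concepts}
Let $f_i(x,u)$, $i=1,\ldots,l$, and $g_j(x,v)$, $j=1,\ldots,m$, be real polynomials, where $x\in\R^n$. The parameters range over nonempty compact sets $\U=\{u\colon\hat h(u)\ge0\}$ and $\V=\{v\colon\bar h(v)\ge0\}$. Here $\hat h$ and $\bar h$ are finite tuples of polynomials, and inequalities between vectors are componentwise. Put
\[
F_i(x):=\max_{u\in\U}f_i(x,u),\qquad G_j(x):=\min_{v\in\V}g_j(x,v),\qquad F:=(F_1,\ldots,F_l).
\]
These functions are continuous on $\R^n$, since polynomials are uniformly continuous on compact sets. The problem is
\begin{equation}\label{RVPOP}
\min\ F(x)\quad\text{s.t.}\quad x\in\Omega:=\{x\in\R^n\colon G_j(x)\ge0,\ j=1,\ldots,m\}.\tag{RVPOP}
\end{equation}
We keep the assumptions of \cite{HJLY}. The third is the hypothesis of their Theorems~4.4 and~4.5.

\begin{framed}
\begin{itemize}
\item[\bf(H1)] $\Omega$ is nonempty and lies in a compact set $X=\{x\colon\tilde h(x)\ge0\}$, where $\tilde h$ is a finite tuple of polynomials.
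\item[\bf(H2)] $\Omega=\cl(\inter\Omega)$.
\item[\bf(H3)] $X\cap\inter\{x\colon G_j(x)=0\}=\emptyset$ for every $j$.
\item[\bf(H4)] The quadratic modules $\Q(\tilde h,\hat h)$ and $\Q(\tilde h,\bar h)$ are Archimedean (see Section~\ref{sec2}).
\end{itemize}
\end{framed}

\begin{definition}[\cite{Geo,KL}]
A point $\hat x\in\Omega$ is a \emph{robust Pareto solution} if $x\in\Omega$ and $F(x)\le F(\hat x)$ imply $F(x)=F(\hat x)$. It is a \emph{properly robust Pareto solution} if there is $M>0$ with the following property: whenever $x\in\Omega$ and $F_i(x)<F_i(\hat x)$, some index $i_0$ satisfies
\[
F_i(\hat x)-F_i(x)\le M\bigl(F_{i_0}(x)-F_{i_0}(\hat x)\bigr).
\]
\end{definition}

Write $\X_{RP}$ and $\X_{PRP}$ for these two solution sets, and $\Y_{RP}$ and $\Y_{PRP}$ for their images under $F$. The displayed inequality forces $F_{i_0}(x)>F_{i_0}(\hat x)$, so $\X_{PRP}\subseteq\X_{RP}$.

\subsection{The utopia point scheme}
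Fix a \emph{utopia point}, that is, a vector $y^U$ with $y^U_i<\min_\Omega F_i$ for all $i$. Fix also $p\in[1,\infty)$ and a weight $\lambda$ in $\ri\Lambda:=\{\lambda\in\R^l\colon\lambda>0,\ \sum_i\lambda_i=1\}$. Set
\[
N(y):=\Bigl(\sum_{i=1}^l\lambda_i^p|y_i-y_i^U|^p\Bigr)^{1/p},\qquad \Sol:=\argmin_{x\in\Omega}N(F(x)).
\]
The semidefinite programs recalled in Section~\ref{sec3} produce polynomial maps $F^a\ge F$ on $X$ and compact sets $\Omega^b\subseteq\Omega$, indexed by approximation orders $a$ and $b$. We also put $\Omega^\infty:=\Omega$. The scheme returns
\[
\Sol^{a,b}:=\argmin_{x\in\Omega^b}N(F^a(x)).
\]
With the upper limit of sets $\Ls_aT^a:=\bigcap_r\cl\bigl(\bigcup_{a\ge r}T^a\bigr)$, define
\[
\LL:=\Ls_b\,\Ls_a\,\Sol^{a,b},\qquad \RR:=\Ls_a\,\Sol^{a,\infty}.
\]
Throughout, $a$ may be restricted to any infinite set of orders. A particular choice is made in \cite{HJLY}; see Remark~\ref{rem:record}.

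The main result of \cite{HJLY}, which concludes their Section~4 and justifies their algorithm, is
\begin{equation}\label{main}
\emptyset\ne\LL\subseteq\Sol\subseteq\X_{PRP},
\end{equation}
together with its counterpart in the objective space. They first obtain $\emptyset\ne\RR\subseteq\Sol$ by applying Egorov's theorem to each objective along nested subsequences (their Theorems~4.2 and~4.3). Next they study the convergence of $\Omega^b$ (Theorem~4.4). Finally they transfer the conclusion from $\RR$ to $\LL$ by their Theorem~4.5, which asserts that
\begin{equation}\label{equality}
\LL=\RR.
\end{equation}

\subsection{Contributions}
\begin{itemize}
\item[(i)] We prove \eqref{main} and its objective-space counterpart directly (Theorem~\ref{thm:main}). All the approximation errors are added into one function $E\ge0$, and all the available slack is recorded in one function $w\ge0$. Once $\int E<\int w$, some point has $E<w$, and that point is feasible and nearly optimal. This single step replaces the three stages above. It also gives a full joint limit of the optimal values in $(a,b)$, where \cite{HJLY} has a lower limit in $a$ for $b=\infty$.
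\item[(ii)] We do not prove \eqref{equality}, because it is false. It can fail for every choice of exact solutions of the semidefinite programs (Example~\ref{ex1}). With nearly optimal solutions, its two sides can be disjoint (Example~\ref{ex2}).
\item[(iii)] We show that \eqref{equality} becomes true if an arbitrarily small optimality tolerance is allowed. Without a tolerance, it holds when $\Sol$ is a singleton, and it holds in the objective space for almost every weight (Theorem~\ref{thm:eq}).
\end{itemize}

The closest earlier arguments are due to Lasserre. The idea of working in an open set of strictly feasible, nearly optimal points appears in \cite[Theorem~3.4]{Las12}, where it is combined with almost uniform convergence along a subsequence; see also \cite{JLLP,Las11}. In \cite[Theorem~3]{Las15}, inner approximations are shown to converge in volume, using convergence in measure and an exhaustion by level sets. Guo and Jiao \cite[Corollary~4.1]{GJ} deduce from such convergence that the approximations eventually meet a given open set. Our Lemma~\ref{lem:key} keeps the open set and replaces those intermediate convergence statements by a first-moment argument, which treats objectives and constraints together.

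Theorem~\ref{thm:L1} and Lemma~\ref{lem:proper} below are known, and \cite{HJLY} quotes them. We include their proofs, so that \eqref{main} rests only on elementary analysis, the Weierstrass approximation theorem and Putinar's Positivstellensatz.

Section~\ref{sec2} fixes notation, and Section~\ref{sec3} constructs the approximations. Section~\ref{sec4} proves convergence. Section~\ref{sec5} contains the counterexamples, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Let $h=(h_1,\ldots,h_s)$ be a tuple of polynomials and put $h_0:=1$. The \emph{quadratic module} $\Q(h)$ consists of the sums $\sum_{k=0}^s\sigma_kh_k$ in which each $\sigma_k$ is a sum of squares of polynomials. Requiring $\deg(\sigma_kh_k)\le2d$ for all $k$ defines $\Q_{2d}(h)$. The module is \emph{Archimedean} if $\{q\ge0\}$ is compact for some $q\in\Q(h)$.

\begin{lemma}[Putinar \cite{Put}]\label{lem:putinar}
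If $\Q(h)$ is Archimedean, then it contains every polynomial that is strictly positive on $\{h\ge0\}$.
\end{lemma}

The set $\Ls_aT^a$ consists of the limits of sequences $t_k\in T^{a_k}$ with $a_k\to\infty$. We use two consequences.
\begin{itemize}
\item[(L1)] If the $T^a$ are eventually nonempty subsets of one compact set, then $\Ls_aT^a$ is a nonempty subset of that set.
\item[(L2)] Each $t\in\Ls_b\Ls_aT^{a,b}$ is a limit of points $t_k\in T^{a_k,b_k}$ with $a_k,b_k\to\infty$.
\end{itemize}
For (L2), choose $b_k\ge k$ and a point of $\Ls_aT^{a,b_k}$ within $1/k$ of $t$. Then choose $a_k\ge k$ and $t_k\in T^{a_k,b_k}$ within $1/k$ of that point.

Since $0<\lambda_i\le1$ and $1\le p<\infty$, the function $N$ has compact sublevel sets and satisfies
\begin{equation}\label{N}
N(y)\le N(y')\le N(y)+\sum_{i=1}^l(y_i'-y_i)\qquad\text{whenever } y^U\le y\le y'.
\end{equation}
The first inequality is strict unless $y=y'$. The second follows from the triangle inequality.

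\section{The ``joint+marginal'' approximations}\label{sec3}

By (H1) and (H2), $X$ has positive volume. Let $\varphi$ be the uniform probability measure on $X$. For each $i$ and $j$, consider the semidefinite programs
\begin{align}
\inf\Bigl\{\int q\,d\varphi&\colon q\in\R[x],\ \deg q\le d,\ q-f_i\in\Q_{2d'}(\tilde h,\hat h)\Bigr\},\label{sdpF}\\
\sup\Bigl\{\int q\,d\varphi&\colon q\in\R[x],\ \deg q\le e,\ g_j-q\in\Q_{2e'}(\tilde h,\bar h)\Bigr\}.\label{sdpG}
\end{align}
At order $a$ we take any degrees with $2d'\ge d\ge a$, and at order $b$ any degrees with $2e'\ge e\ge b$. They may depend on $i$ and $j$.

Let $F_i^a$ and $G_j^b$ be optimal or \emph{nearly optimal} solutions of \eqref{sdpF} and \eqref{sdpG}. This means that they are feasible and that their optimality gaps tend to zero as the order grows. Feasibility gives $F_i^a\ge F_i$ and $G_j^b\le G_j$ on $X$. Put $G_j^\infty:=G_j$ and
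\[
F^a:=(F_1^a,\ldots,F_l^a),\qquad \Omega^b:=\{x\in X\colon G_j^b(x)\ge0,\ j=1,\ldots,m\}\subseteq\Omega.
\]
From now on, the phrases ``$a,b\to\infty$'' and ``for large $a,b$'' refer to $\min\{a,b\}$ and allow $b=\infty$. The \emph{total error}
\[
E^{a,b}:=\sum_{i=1}^l(F_i^a-F_i)+\sum_{j=1}^m(G_j-G_j^b)
\]
is a sum of continuous functions that are nonnegative on $X$.

\begin{theorem}[cf.\ \cite{Las10}]\label{thm:L1}
The programs \eqref{sdpF} and \eqref{sdpG} are feasible at all large orders, and $\int E^{a,b}\,d\varphi\to0$ as $a,b\to\infty$.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. The Weierstrass theorem gives a polynomial $q$ with $F_i<q<F_i+\varepsilon$ on $X$. Then $q-f_i>0$ on $X\times\U$, so by (H4) and Lemma~\ref{lem:putinar}, $q$ is feasible for \eqref{sdpF} at all large orders. Hence $\limsup_a\int(F_i^a-F_i)\,d\varphi\le\varepsilon$. The same argument applied to $-g_j$ handles $G_j-G_j^b$.
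\end{proof}

\section{Convergence of the utopia point scalarization}\label{sec4}

The following lemma carries the convergence argument. A minimum over the empty set is $+\infty$.

\begin{lemma}\label{lem:key}
For every continuous function $h\colon\R^n\to\R$,
\[
\min_{\Omega^b}\,(h+E^{a,b})\longrightarrow\min_\Omega h\qquad\text{as }a,b\to\infty.
\]
\end{lemma}

\begin{proof}
The left side is at least $\min_\Omega h$. Fix $c>\min_\Omega h$ and put
\[
w:=\max\bigl\{0,\ \min\{c-h,\,G_1,\ldots,G_m\}\bigr\}.
\]
The open set $\{h<c\}\cap\inter\Omega$ is nonempty by (H2). By (H3), it remains open and nonempty as we remove the closed sets $\{G_j=0\}$ one at a time. On what is left $w>0$, so $\int w\,d\varphi>0$.

For large $a,b$, Theorem~\ref{thm:L1} gives $\int E^{a,b}\,d\varphi<\int w\,d\varphi$. Hence $0\le E^{a,b}(x)<w(x)$ at some $x\in X$. At this point
\[
G_j^b(x)\ge G_j(x)-E^{a,b}(x)>0\ \text{ for all } j,\qquad h(x)+E^{a,b}(x)<c.
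\]
Thus $x\in\Omega^b$, and the left side is less than $c$.
\end{proof}

The next fact goes back to Gearhart \cite{Gea}; see also \cite[Theorem~4.25]{Ehr}. The proof is Geoffrion's argument for weighted sums \cite{Geo}, applied after the mean value theorem.

\begin{lemma}\label{lem:proper}
$\Sol\subseteq\X_{PRP}$.
\end{lemma}

\begin{proof}
On the box $\prod_i[\min_\Omega F_i,\max_\Omega F_i]$, all partial derivatives of $N^p$ lie in some interval $[c,C]$ with $c>0$. Let $\hat x\in\Sol$, $x\in\Omega$ and $\Delta:=F(x)-F(\hat x)$. The mean value theorem gives $c_k\in[c,C]$ with
\[
\sum_kc_k\Delta_k=N(F(x))^p-N(F(\hat x))^p\ge0.
\]
If $\Delta_i<0$, then the largest coordinate $\Delta_{i_0}$ is positive, and $-c\Delta_i\le\sum_{k\ne i}c_k\Delta_k\le lC\Delta_{i_0}$. So $M=lC/c$ works.
\end{proof}

We can now prove the main result. Write $\nu:=\min_\Omega N\circ F$ and $\nu^{a,b}:=\min_{\Omega^b}N\circ F^a$.

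\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H4)}, and let $\lambda\in\ri\Lambda$ and $p\in[1,\infty)$.
\begin{itemize}
\item[\rm(a)] $\nu^{a,b}\to\nu$ as $a,b\to\infty$. In particular, $\Sol^{a,b}\ne\emptyset$ for large $a,b$.
\item[\rm(b)] If $a_k,b_k\to\infty$ and $x_k\in\Sol^{a_k,b_k}$, then the sequence $(x_k,F^{a_k}(x_k))$ is bounded, and each of its accumulation points has the form $(x,F(x))$ with $x\in\Sol$.
\item[\rm(c)] Both $\LL$ and $\RR$ are nonempty subsets of $\Sol\subseteq\X_{PRP}$, and
\[
\emptyset\ne\Ls_b\,\Ls_a\,F^a(\Sol^{a,b})\subseteq F(\Sol)\subseteq\Y_{PRP}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{N},
\begin{equation}\label{sandwich}
\nu\le N\circ F\le N\circ F^a\le N\circ F+E^{a,b}\qquad\text{on }\Omega^b.
\end{equation}
Take minima over $\Omega^b$ and apply Lemma~\ref{lem:key} with $h=N\circ F$.

(b) By (a), for large $a,b$ the pairs $(x,F^a(x))$ with $x\in\Sol^{a,b}$ lie in the compact set $\Omega\times\{N\le\nu+1\}$. An accumulation point $(x,y)$ has $x\in\Omega$, $F(x)\le y$ and $N(y)=\nu$. Thus $\nu\le N(F(x))\le N(y)=\nu$. Hence $x\in\Sol$, and $y=F(x)$ by the strictness in \eqref{N}.

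(c) The upper limits are nonempty by (a) and (L1), using the same compact set. The inclusions follow from (L2), (b) and Lemma~\ref{lem:proper}.
\end{proof}

This completes the proof of \eqref{main}. The rest of the section relates it to the other statements in \cite[Section~4]{HJLY}.

\begin{remark}\label{rem:record}
In \cite{HJLY}, $a$ runs through orders $a(k)$ that minimize $\nu^{a,\infty}$ over $a\le k$. The unions there are taken over $a(k)\ge r$, which presupposes infinitely many such orders, and Theorem~\ref{thm:main} covers that case. One may also read the upper limit along $k$ and let $a(k)$ be eventually equal to some $a_0$. Then $\nu^{a_0,\infty}=\nu$ by (a), and Lemma~\ref{lem:key} with $h=N\circ F^{a_0}$ gives $\nu^{a_0,b}\to\nu$. The proofs of (b) and (c) then apply unchanged.
\end{remark}

\begin{remark}
For $b=\infty$, assumption (H3) is not needed: in the definition of $w$, replace $G_1,\ldots,G_m$ by $\dist(\cdot,\R^n\setminus\Omega)$. This gives \cite[Theorems~4.2 and~4.3]{HJLY} under their own hypotheses. Also, Lemma~\ref{lem:key} with $h=\|\cdot-z\|$ shows that $\dist(z,\Omega^b)\to0$ for each $z\in\Omega$. Since $\Omega^b\subseteq\Omega$, this is \cite[Theorem~4.4]{HJLY}, with the limit of sets read in the sense of Painlev\'e and Kuratowski.
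\end{remark}

The classical density argument for this scalarization (see \cite{Ehr,Gea}) shows that the scheme comes arbitrarily close to every robust Pareto value.

\begin{corollary}
The union of the sets $F(\LL)$ over all $\lambda\in\ri\Lambda$ and all positive integers $p$ is dense in $\Y_{RP}$.
\end{corollary}

\begin{proof}
Given $y\in\Y_{RP}$, choose $t>0$ so that the numbers $\lambda_i:=t/(y_i-y_i^U)$ sum to one. For each $p$, take $x_p$ in the corresponding set $\LL\subseteq\Sol$. Then $\lambda_i(F_i(x_p)-y_i^U)\le N(y)=l^{1/p}t$ for all $i$. So any accumulation point $x\in\Omega$ of $(x_p)$ satisfies $F(x)\le y$, and therefore $F(x)=y$.
\end{proof}

We turn to the valid forms of \eqref{equality}. For $\varepsilon>0$, define $\LL_\varepsilon$ and $\RR_\varepsilon$ in the same way as $\LL$ and $\RR$, with $\Sol^{a,b}$ replaced by
\[
\Sol_\varepsilon^{a,b}:=\{x\in\Omega^b\colon N(F^a(x))\le\nu^{a,b}+\varepsilon\}.
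\]
Recovering all minimizers through such a tolerance is a standard device from the theory of epi-convergence \cite[Chapter~7]{RW}.

\begin{theorem}\label{thm:eq}
Assume {\rm(H1)--(H4)}.
\begin{itemize}
\item[\rm(a)] $\bigcap_{\varepsilon>0}\LL_\varepsilon=\bigcap_{\varepsilon>0}\RR_\varepsilon=\Sol$.
\item[\rm(b)] If $\Sol$ is a singleton, then $\LL=\RR=\Sol$.
\item[\rm(c)] For each $p$ and almost every $\lambda\in\ri\Lambda$, we have $F(\LL)=F(\RR)=F(\Sol)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{sandwich}, Theorem~\ref{thm:main}(a) and (L2), both $\LL_\varepsilon$ and $\RR_\varepsilon$ lie in $\{x\in\Omega\colon N(F(x))\le\nu+\varepsilon\}$. So both intersections lie in $\Sol$.

Conversely, let $z\in\Sol$. Lemma~\ref{lem:key} with $h=\|\cdot-z\|$ gives points $x^{a,b}\in\Omega^b$ with $x^{a,b}\to z$ and $E^{a,b}(x^{a,b})\to0$. By \eqref{sandwich}, $x^{a,b}\in\Sol_\varepsilon^{a,b}$ for large $a,b$. Taking $b=\infty$ gives $z\in\RR_\varepsilon$. For each large finite $b$, let $z^b$ be an accumulation point of $(x^{a,b})_a$. Then $z^b\in\Ls_a\Sol_\varepsilon^{a,b}$ and $z^b\to z$, so $z\in\LL_\varepsilon$.

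(b) This follows from Theorem~\ref{thm:main}(c).

(c) By Theorem~\ref{thm:main}(c), it suffices to show that $F(\Sol)$ is a singleton. The function
\[
V(\theta):=\min_{x\in\Omega}\sum_i\theta_i(F_i(x)-y_i^U)^p
\]
is finite and concave on $\R^l$, hence differentiable almost everywhere. Each $x\in\Sol$ gives a supergradient $\bigl((F_i(x)-y_i^U)^p\bigr)_i$ of $V$ at $(\lambda_i^p)_i$. So $F(\Sol)$ is a singleton whenever $V$ is differentiable there. The vectors $\lambda>0$ for which differentiability fails form a null set, because $\lambda\mapsto(\lambda_i^p)_i$ is a diffeomorphism of the open orthant. This set is a cone, because $V$ is positively homogeneous. Hence it meets $\ri\Lambda$ in a set of $(l-1)$-dimensional measure zero.
\end{proof}

\section{Examples}\label{sec5}

The proof of \cite[Theorem~4.5]{HJLY} passes from the fact that $\Omega^b$ meets a small ball about a point of $\RR$ to the claim that the minimizers over $\Omega^b$ lie in that ball. This step can fail when there are several minimizers, and so can the statement itself.

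\begin{example}\label{ex1}
Let $X=[-1,1]^2$, $\U=[-1,1]$ and $\V=[1,2]$ be described by $\tilde h=(1-x_1^2,1-x_2^2)$, $\hat h=1-u^2$ and $\bar h=(v-1)(2-v)$. Take
\[
f_1=f_2=x_1x_2^2,\qquad g_1=vx_1,\qquad g_2=1-x_1^2,\qquad g_3=1-x_2^2.
\]
Then $G_1=\min\{x_1,2x_1\}$ and $\Omega=[0,1]\times[-1,1]$, so (H1)--(H3) hold. Summing the generators of each module verifies (H4). Let $y^U=(-1,-1)$, and let $\lambda$ and $p$ be arbitrary. On $\Omega$ we have $N(F(x))=\|\lambda\|_p(1+x_1x_2^2)$, so
\[
\Sol=\{x\in\Omega\colon x_1=0\text{ or }x_2=0\}.
\]

We use orders $a,b\ge3$ and solve all programs exactly. Then $F^a=F$, $G_2^b=G_2$ and $G_3^b=G_3$, since these polynomials are feasible and have zero error. In particular, $\RR=\Sol$.

The program \eqref{sdpG} for $g_1$ attains its optimum whenever it is feasible. To see this, integrate the certificate $g_1-q=\sum_k\sigma_kh_k$ over the box $X\times\V$. Each $h_k$ is positive in the interior of the box, so the Gram matrices of the $\sigma_k$ stay bounded along a maximizing sequence. A subsequence therefore converges to an optimal certificate. Let $q_b=G_1^b$ be \emph{any} optimal solution.

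\emph{The set $\Omega^b$ misses the line $x_1=0$.} Fix $t\in[-1,1]$. Both $s-q_b(s,t)$ and $2s-q_b(s,t)$ are nonnegative for $s\in[-1,1]$, so $q_b(0,t)\le0$. If $q_b(0,t)=0$, both would have a minimum at $s=0$, and $\partial_1q_b(0,t)$ would equal both $1$ and $2$. Hence $q_b(0,t)<0$.

\emph{For large $b$, the set $\Omega^b$ meets the line $x_2=0$.} Substituting $x_2=t\in[-1,1]$ in the certificate of $q_b$ shows that $x\mapsto q_b(x_1,t)$ is feasible for the same program. Its objective value $J(t)=\frac12\int_{-1}^1q_b(s,t)\,ds$ is thus at most the optimum. But $J$ is continuous and its mean over $[-1,1]$ equals the optimum, so $J(0)$ equals the optimum too. Theorem~\ref{thm:L1} now gives
\[
\int_{-1}^1\bigl|\min\{s,2s\}-q_b(s,0)\bigr|\,ds\longrightarrow0.
\]
For large $b$ it follows that $q_b(s,0)>0$ for some $s\in[0,1]$, and then $(s,0)\in\Omega^b$.

So for large finite $b$, the minimum of $x_1x_2^2$ on $\Omega^b$ is zero, and it is attained only where $x_2=0$. Therefore $\LL\subseteq\{x_2=0\}$, whereas $(0,1)\in\RR$. Thus \eqref{equality} fails.
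\end{example}

\begin{example}\label{ex2}
Keep the data and the sets $\Omega^b$ of Example~\ref{ex1}, but take
\[
F_1^a=F_2^a=x_1x_2^2+\delta_a(1-x_2)^2,
\]
where $\delta_a>0$ tends to zero as fast as we like. These polynomials are feasible for \eqref{sdpF} with optimality gap $4\delta_a/3$. They are thus nearly optimal, as \cite[Theorem~3.1]{HJLY} permits. They are nonnegative on $\Omega$ and vanish there only at $(0,1)$, so $\RR=\{(0,1)\}$.

On the other hand, $F^a\to F$ uniformly on $X$. Hence every point of $\Ls_a\Sol^{a,b}$ minimizes $x_1x_2^2$ on $\Omega^b$, and again $\LL\subseteq\{x_2=0\}$. The nonempty sets $\LL$ and $\RR$ are disjoint, so neither inclusion in \eqref{equality} holds.
\end{example}

In both examples $\nu^{a,\infty}=\nu$ at every order, and the conclusions hold along every infinite set of orders. The selection $a(k)$ of Remark~\ref{rem:record} therefore does not restore \eqref{equality}.

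\section{Conclusion}\label{sec6}

The scheme of Han, Jiao, Lee and Yin converges to properly robust Pareto solutions under their original assumptions, however the two orders tend to infinity. The reason is that a nonnegative error with small integral must somewhere be smaller than a fixed slack function with positive integral. The approximations may break ties between minimizers, so the limit sets $\LL$ and $\RR$ need not coincide. Their equality is not needed for convergence, and an arbitrarily small optimality tolerance recovers every minimizer.

\begin{thebibliography}{99}

\bibitem{Ehr}
M.~Ehrgott.
\newblock {\em Multicriteria Optimization}, 2nd ed.
\newblock Springer, Berlin, 2005.

\bibitem{Gea}
W.~B. Gearhart.
\newblock Compromise solutions and estimation of the noninferior set.
\newblock {\em Journal of Optimization Theory and Applications}, 28:29--47, 1979.

\bibitem{Geo}
A.~M. Geoffrion.
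\newblock Proper efficiency and the theory of vector maximization.
\newblock {\em Journal of Mathematical Analysis and Applications}, 22:618--630, 1968.

\bibitem{GJ}
F.~Guo and L.~Jiao.
\newblock A new scheme for approximating the weakly efficient solution set of vector rational optimization problems.
\newblock arXiv:2205.12863, 2022.

\bibitem{HJLY}
T.~Han, L.~Jiao, J.~H. Lee, and J.~Yin.
\newblock A utopia point method-based robust vector polynomial optimization scheme.
\newblock arXiv:2209.04885, September 2022.

\bibitem{JLLP}
V.~Jeyakumar, J.~B. Lasserre, G.~Li, and T.~S. Pham.
\newblock Convergent semidefinite programming relaxations for global bilevel polynomial optimization problems.
\newblock {\em SIAM Journal on Optimization}, 26(1):753--780, 2016.

\bibitem{KL}
D.~Kuroiwa and G.~M. Lee.
\newblock On robust multiobjective optimization.
\newblock {\em Vietnam Journal of Mathematics}, 40(2--3):305--317, 2012.

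\bibitem{Las10}
J.~B. Lasserre.
\newblock A ``joint+marginal'' approach to parametric polynomial optimization.
\newblock {\em SIAM Journal on Optimization}, 20(4):1995--2022, 2010.

\bibitem{Las11}
J.~B. Lasserre.
\newblock Min-max and robust polynomial optimization.
\newblock {\em Journal of Global Optimization}, 51(1):1--10, 2011.

\bibitem{Las12}
J.~B. Lasserre.
\newblock An algorithm for semi-infinite polynomial optimization.
\newblock {\em TOP}, 20(1):119--129, 2012. Numbering as in arXiv:1101.4122.

\bibitem{Las15}
J.~B. Lasserre.
\newblock Tractable approximations of sets defined with quantifiers.
\newblock {\em Mathematical Programming}, 151:507--527, 2015. Numbering as in arXiv:1410.7187.

\bibitem{Put}
M.~Putinar.
\newblock Positive polynomials on compact semi-algebraic sets.
\newblock {\em Indiana University Mathematics Journal}, 42(3):969--984, 1993.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
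\newblock {\em Variational Analysis}.
\newblock Springer, Berlin, 1998.

\end{thebibliography}
\end{document}
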